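\documentclass[a4paper,10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\ten}[1]{\mathsf{#1}}
\newcommand{\SV}{\mathcal{S}_\alpha^{\vect{k}}}
\newcommand{\PSV}{\mathcal{P}_\alpha^{\vect{k}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ang}{\sphericalangle}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}

\title{Geodesics of warped Segre--Veronese manifolds\\
from the Cauchy--Schwarz inequality}
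\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partially symmetric rank-$1$ tensors form a Segre--Veronese manifold.
Jacobsson, Swijsen, Van der Veken, and Vannieuwenhoven equipped it with a
family of warped metrics and computed the exponential map and, for pairs of
tensors satisfying a compatibility condition, the logarithmic map.
We give a short proof of their formulas.
Two applications of the Cauchy--Schwarz inequality bound the length of a curve
from below. For factors of dimension at least two, this bound is the distance,
and its equality case describes all minimizing geodesics together with their
parameterization. The proof solves no differential equation and uses no
theorem about geodesics of products, warped products, or cones.
\end{abstract}

\section{Introduction}

Let $\vect{k}=(k_1,\dots,k_d)$ be a tuple of positive integers and let
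$n_1,\dots,n_d\ge2$. The (positive) \emph{Segre--Veronese manifold}
\[
 \mathcal{S}^{\vect{k}}
 :=\bigl\{\lambda\,\vect{u}_1^{\otimes k_1}\otimes\dots\otimes
 \vect{u}_d^{\otimes k_d}\bigm|\lambda>0,\ \vect{u}_j\in\Sp^{n_j-1}\bigr\}
\]
consists of partially symmetric rank-$1$ tensors \cite{Landsberg}. For
$\vect{k}=(1)$ it is a punctured Euclidean space, and for $\vect{k}=(1,1)$ it
is the set of rank-$1$ matrices. In its \emph{$\alpha$-warped geometry} $\SV$,
radial tangent vectors keep their Euclidean length, while the vectors
orthogonal to them are stretched by a factor $\alpha>0$.

The geodesics for $\vect{k}=(1,\dots,1)$ and $\alpha=1$ were found in
\cite{SVV,Swijsen}. Jacobsson, Swijsen, Van der Veken, and Vannieuwenhoven
\cite{JSVV} treated all $\vect{k}$ and $\alpha$. Their main theorem is a closed
formula for the logarithmic map, that is, for the initial velocity of a
shortest curve between two given tensors. The purpose of this article is to
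prove that theorem more simply.

\subsection{Earlier approaches}

The proof in \cite{JSVV} first passes to a covering of $\SV$ by a warped
product. Results of Chen \cite{Chen} then reduce the problem to an
Euler--Lagrange equation for the radius. Solving a second differential equation
restores constant speed and gives the exponential map. A separate argument
decides which pairs of points can be joined. Finally, the exponential map is
inverted and the lifts of the endpoints are compared.

A more geometric route is available because $\SV$ is a cone, as noted for the
Segre manifold in \cite{SVV}. By unrolling sectors into the plane, one shows
that the shortest curves of a metric cone that avoid the apex correspond to the
shortest curves of length less than $\pi$ in its base; see
\cite[Proposition~I.5.10]{BH} and \cite[Section~3.6]{BBI}. Their constant-speed
parameterization is recorded in \cite[Section~2.3]{LM}, and the initial value
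problem is solved in \cite[Section~5]{ACGL}. This is the simplest earlier route
that we know. Carried out in full, it consists of identifying the Riemannian
distance with the cone metric, proving the above correspondence, finding the
shortest curves of a product of spheres, and descending to the quotient by sign
changes.

\subsection{Contributions}

We replace these four steps by one chain of inequalities, \eqref{eq:chain}
below. Like the cone argument, it compares a curve of tensors of norm $r(t)$
with a plane curve of modulus $r(t)$. The difference lies in the polar angle.
Instead of the spherical arc length of the given curve, we take a multiple of
$\int_0^t r^{-2}$, scaled so that the plane curve ends at a prescribed point.
This choice has three effects.
\begin{enumerate}
\item All competing curves give plane curves with the same two endpoints.
Hence, curves that sweep out an angle greater than $\pi$, or whose factors
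arrive with the wrong signs, need no separate treatment.
\item The function $\int_0^t r^{-2}$ does not involve the spherical factors.
Each factor is therefore estimated on its own, and equality forces all of them
to move in step.
\item Equality determines the curve as a function of $t$. The logarithmic map
then follows by differentiating a line segment at $t=0$.
\end{enumerate}
We obtain the logarithmic map \cite[Theorems~4.4 and~4.10]{JSVV} under the same
hypotheses, namely for matched, $\alpha$-compatible representatives, and we
describe all minimizing geodesics when there are several. The exponential map
\cite[Corollary~3.3]{JSVV}, the criterion for the existence of a minimizing
geodesic, and the distance \cite[Propositions~4.11 and~4.12]{JSVV} follow from
the same chain. The only geodesics that we take as known are those of the round
sphere.

The formulas belong to \cite{JSVV}, and the comparison with the plane is
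classical. The weight $r^{-2}$ is suggested by Clairaut's relation for
geodesics of warped products; see \cite[Chapter~7]{ONeill} and \cite{AB}.
Eliminating a fiber variable from the energy in favor of the reciprocal of such
an integral is also a known device, used for static space-times by Benci,
Fortunato, and Giannoni \cite{BFG}. Our contribution is to combine these ideas
into a direct proof, which invokes none of the results just mentioned.

\subsection{Outline}

Section~\ref{sec:curves} describes the metric and proves the lower bound on
length. Section~\ref{sec:exp} deduces the exponential map. The main theorem is
proved in Section~\ref{sec:log}, independently of Section~\ref{sec:exp}.
Appendix~\ref{app} contains the multilinear algebra needed to factor a curve of
tensors.

\subsection*{Notation}

Vectors are bold, tensors are sans serif, and $\ii$ is the imaginary unit.
Norms and inner products without a subscript are Euclidean. Integrals without
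limits are over $[0,1]$.

Curves are piecewise smooth and defined on $[0,1]$, and $\ell$ denotes length.
The distance between two points is the infimum of the lengths of the
constant-speed curves joining them.\footnote{Admitting all piecewise smooth
curves changes nothing. Their constant-speed reparameterizations are Lipschitz,
and the estimate \eqref{eq:chain} holds verbatim for Lipschitz curves.}
A \emph{minimizing geodesic} is such a curve that attains the infimum. Its
initial velocity is a value of the \emph{logarithmic map}, which is
single-valued where the minimizing geodesic is unique. A smooth constant-speed
curve is a geodesic if its sufficiently short subarcs minimize length
\cite[Chapter~6]{Lee}.

On the unit sphere $\Sp^{n-1}\subset\RR^n$, we write
$\ang(\vect{u},\vect{v})=\arccos\langle\vect{u},\vect{v}\rangle$. For
$\vect{w}\perp\vect{u}$, the great circle through $\vect{u}$ with velocity
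$\vect{w}$ is $s\mapsto\exp^\Sp_{\vect{u}}(s\vect{w})$. Put
\[
 \Log(\vect{u},\vect{v}):=\bigl\{\vect{w}\perp\vect{u}\bigm|
 \exp^\Sp_{\vect{u}}(\vect{w})=\vect{v},\
 \|\vect{w}\|=\ang(\vect{u},\vect{v})\bigr\}.
\]
For $\vect{v}\ne-\vect{u}$, this set has a single element,
$\log^\Sp_{\vect{u}}(\vect{v})$. For $\vect{v}=-\vect{u}$, it consists of all
$\vect{w}\perp\vect{u}$ of norm $\pi$. Every spherical curve from $\vect{u}$ to
$\vect{v}$ has length at least $\ang(\vect{u},\vect{v})$, and the
constant-speed curves of this length are
$s\mapsto\exp^\Sp_{\vect{u}}(s\vect{w})$ with
$\vect{w}\in\Log(\vect{u},\vect{v})$.

\section{Curves in \texorpdfstring{$\alpha$}{alpha}-warped Segre--Veronese
manifolds}\label{sec:curves}

We first express the speed of a curve of tensors in terms of its factors, and
then bound its length.

\subsection{The warped metric and representatives}

Write a curve in $\SV$ as $\gamma=r\ten{X}$ with $r>0$ and $\|\ten{X}\|=1$.
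The $\alpha$-warped metric is defined by
$\|\gamma'\|_\alpha^2=r'^2+\alpha^2r^2\|\ten{X}'\|^2$.
The \emph{pre-Segre--Veronese manifold}
$\PSV=\RR_{>0}\times\Sp^{n_1-1}\times\dots\times\Sp^{n_d-1}$ is mapped onto
$\SV$ by
\[
 \otimes(\lambda,\vect{u}_1,\dots,\vect{u}_d)
 :=\lambda\,\vect{u}_1^{\otimes k_1}\otimes\dots\otimes\vect{u}_d^{\otimes k_d}.
\]
The preimages of a tensor are called its \emph{representatives}. The following
standard facts are proved in Appendix~\ref{app}.

\begin{lemma}[Factorization]\label{lem:factor}
Let $p=(\lambda,\vect{u}_1,\dots,\vect{u}_d)$ represent $\ten{P}\in\SV$. The
representatives of $\ten{P}$ are the points
$(\lambda,\sigma_1\vect{u}_1,\dots,\sigma_d\vect{u}_d)$ with $\sigma_j=\pm1$
and $\prod_j\sigma_j^{k_j}=1$. Every curve $\gamma$ in $\SV$ starting at
$\ten{P}$ is the image under $\otimes$ of a curve
$(r,\vect{x}_1,\dots,\vect{x}_d)$ starting at $p$, and for any such
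factorization
\begin{equation}\label{eq:speed}
 \|\gamma'\|_\alpha^2=r'^2+\alpha^2r^2\sum_{j=1}^dk_j\|\vect{x}_j'\|^2.
\end{equation}
Moreover, the differential $\dd_p\otimes$ is an isomorphism of tangent spaces.
\end{lemma}

The geodesics will turn out to be of the form
\begin{equation}\label{eq:wrap}
 \gamma(t)=\otimes\bigl(r(t),\ \exp^\Sp_{\vect{u}_1}(\tau(t)\vect{w}_1),\dots,
 \exp^\Sp_{\vect{u}_d}(\tau(t)\vect{w}_d)\bigr),
 \qquad\vect{w}_j\perp\vect{u}_j,
\end{equation}
for real functions $r>0$ and $\tau$. By \eqref{eq:speed}, such a curve has the
same speed as a curve in the complex plane:
\begin{equation}\label{eq:plane}
 \|\gamma'\|_\alpha=\bigl|(re^{\ii\alpha N\tau})'\bigr|,
 \qquad\text{where }N=\Bigl(\sum_jk_j\|\vect{w}_j\|^2\Bigr)^{1/2}.
\end{equation}

We use the terminology of \cite{JSVV} for pairs of representatives.

\begin{definition}[Matched and compatible representatives]
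Let $p=(\lambda,\vect{u}_1,\dots,\vect{u}_d)$ and
$q=(\mu,\vect{v}_1,\dots,\vect{v}_d)$ represent $\ten{P}$ and $\ten{Q}$, and put
\[
 M(p,q):=\Bigl(\sum_jk_j\ang^2(\vect{u}_j,\vect{v}_j)\Bigr)^{1/2}.
\]
They are \emph{matched} if they minimize $M$ among all pairs of representatives
of $\ten{P}$ and $\ten{Q}$, and \emph{$\alpha$-compatible} if
$\alpha M(p,q)<\pi$.
\end{definition}

\subsection{A lower bound on length}

The next lemma is the core of the article.

\begin{lemma}\label{lem:bound}
Let $p=(\lambda,\vect{u}_1,\dots,\vect{u}_d)$ and
$q=(\mu,\vect{v}_1,\dots,\vect{v}_d)$ be matched representatives of $\ten{P}$
and $\ten{Q}$, and let $\varphi=\min\{\alpha M(p,q),\pi\}$. Every
constant-speed curve $\gamma$ in $\SV$ from $\ten{P}$ to $\ten{Q}$ satisfies
\[
 \ell(\gamma)\ge|\mu e^{\ii\varphi}-\lambda|.
\]
If equality holds, then $\alpha M(p,q)<\pi$ and $\gamma$ is of the form
\eqref{eq:wrap}, where
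\begin{equation}\label{eq:segment}
 r(t)e^{\ii\varphi\tau(t)}=(1-t)\lambda+t\mu e^{\ii\varphi},
 \qquad\tau(0)=0,\quad\tau(1)=1,
\end{equation}
and $\vect{w}_j\in\Log(\vect{u}_j,\tilde{\vect{v}}_j)$ for some representative
$\tilde q=(\mu,\tilde{\vect{v}}_1,\dots,\tilde{\vect{v}}_d)$ of $\ten{Q}$ that
is matched with $p$.
\end{lemma}

\begin{proof}
Factor $\gamma$ as $(r,\vect{x}_1,\dots,\vect{x}_d)$, starting at $p$. This
curve ends at some representative $\tilde q$ of $\ten{Q}$. The lengths
$L_j=\int\|\vect{x}_j'\|$ satisfy $L_j\ge\ang(\vect{u}_j,\tilde{\vect{v}}_j)$,
so
\begin{equation}\label{eq:angles}
 \alpha^2\sum_jk_jL_j^2\ \ge\ \alpha^2M(p,\tilde q)^2
 \ \ge\ \alpha^2M(p,q)^2\ \ge\ \varphi^2.
\end{equation}
Define
\[
 I=\int r^{-2},\qquad\tau(t)=\frac1I\int_0^tr^{-2},\qquad
 z=re^{\ii\varphi\tau}.
\]
Then $z$ runs from $\lambda$ to $\mu e^{\ii\varphi}$, and
$|z'|^2=r'^2+\varphi^2r^{-2}/I^2$. The Cauchy--Schwarz inequality for
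$r\|\vect{x}_j'\|$ and $r^{-1}$ reads $L_j^2\le I\int r^2\|\vect{x}_j'\|^2$.
Using this, then \eqref{eq:angles}, and then Cauchy--Schwarz for $z'$ and $1$,
we get
\begin{equation}\label{eq:chain}
\begin{aligned}
 \ell(\gamma)^2=\int\|\gamma'\|_\alpha^2
 &\ \ge\ \int r'^2+\frac{\alpha^2}{I}\sum_jk_jL_j^2\\
 &\ \ge\ \int r'^2+\frac{\varphi^2}{I}
 \ =\ \int|z'|^2\ \ge\ |\mu e^{\ii\varphi}-\lambda|^2.
\end{aligned}
\end{equation}

Suppose that all three inequalities are equalities. By the third, $z'$ is
constant, which is \eqref{eq:segment}. Since $|z|=r>0$, this excludes
$\varphi=\pi$. By the second, \eqref{eq:angles} consists of equalities, so
$\tilde q$ is matched with $p$ and $L_j=\ang(\vect{u}_j,\tilde{\vect{v}}_j)$.
By the first, $\|\vect{x}_j'\|$ is proportional to $r^{-2}$, that is,
$\|\vect{x}_j'\|=L_j\tau'$. As $\tau'>0$, the curve $\vect{x}_j\circ\tau^{-1}$
is a shortest spherical curve of constant speed. Hence,
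$\vect{x}_j=\exp^\Sp_{\vect{u}_j}(\tau\vect{w}_j)$ with
$\vect{w}_j\in\Log(\vect{u}_j,\tilde{\vect{v}}_j)$.
\end{proof}

\section{The exponential map}\label{sec:exp}

The initial value problem requires only the inequality in
Lemma~\ref{lem:bound}. By Lemma~\ref{lem:factor}, each tangent vector at
$\otimes(p)$ equals $(\dd_p\otimes)(\dot p)$ for a unique $\dot p$.

\begin{proposition}[The exponential map of $\SV$]\label{prop:exp}
Let $p=(\lambda,\vect{u}_1,\dots,\vect{u}_d)$ represent $\ten{P}$, let
$\dot p=(\dot\lambda,\vect{w}_1,\dots,\vect{w}_d)$ be a tangent vector at $p$,
and let $N$ be as in \eqref{eq:plane}. If $N>0$, then
\[
 \exp_{\ten{P}}\bigl((\dd_p\otimes)(\dot p)\bigr)
 =\otimes\Bigl(\sqrt{(\lambda+\dot\lambda)^2+(\lambda\alpha N)^2},\
 \exp^\Sp_{\vect{u}_1}(a\vect{w}_1),\dots,
 \exp^\Sp_{\vect{u}_d}(a\vect{w}_d)\Bigr),
\]
where
\[
 a=\frac1{\alpha N}\Bigl(\frac\pi2
 -\arctan\frac{\lambda+\dot\lambda}{\lambda\alpha N}\Bigr).
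\]
If $N=0$, the exponential is defined exactly when $\dot\lambda>-\lambda$, and
it equals $\otimes(\lambda+\dot\lambda,\vect{u}_1,\dots,\vect{u}_d)$.
\end{proposition}

\begin{proof}
As long as the line $z(t)=\lambda+t(\dot\lambda+\ii\lambda\alpha N)$ has not
met $0$, write $z=re^{\ii\alpha N\tau}$ with $r>0$ and $\tau$ smooth and
$\tau(0)=0$. If $N=0$, take $\tau(t)=t$. Then $r'(0)=\dot\lambda$ and
$\tau'(0)=1$, so the curve \eqref{eq:wrap} has initial velocity
$(\dd_p\otimes)(\dot p)$. By \eqref{eq:plane}, it has constant speed $|z'|$.

Let $s<t$ be close and put $\delta=|\tau(t)-\tau(s)|$. The factors of
$\gamma(s)$ and $\gamma(t)$ in \eqref{eq:wrap} make angles
$\delta\|\vect{w}_j\|\le\pi/2$. A sign change replaces an angle by its
supplement, so these representatives are matched, with
$\alpha M=\alpha N\delta<\pi$. By Lemma~\ref{lem:bound}, the distance between
$\gamma(s)$ and $\gamma(t)$ is at least
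$|r(t)e^{\ii\alpha N\delta}-r(s)|=|z(t)-z(s)|$, which is the length of
$\gamma|_{[s,t]}$. Hence, $\gamma$ is a geodesic. It reaches $t=1$ unless $N=0$
and $\dot\lambda\le-\lambda$, in which case it runs into $0\notin\SV$. The
formulas follow from $r(1)=|z(1)|$ and $\alpha N\tau(1)=\arg z(1)$.
\end{proof}

\section{The logarithmic map}\label{sec:log}

Lemma~\ref{lem:bound} names the only curves that can attain its bound. It
remains to observe that they do, and to differentiate them.

\begin{theorem}[The logarithmic map of $\SV$]\label{thm:log}
Let $p=(\lambda,\vect{u}_1,\dots,\vect{u}_d)$ and
$q=(\mu,\vect{v}_1,\dots,\vect{v}_d)$ be matched, $\alpha$-compatible
representatives of $\ten{P},\ten{Q}\in\SV$. Put $M=M(p,q)$ and
\[
 D=\frac{\mu\sin(\alpha M)}{\lambda\alpha M},
\]
with $D=\mu/\lambda$ if $M=0$. For every choice of
$\vect{w}_j\in\Log(\vect{u}_j,\vect{v}_j)$, there is a minimizing geodesic from
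$\ten{P}$ to $\ten{Q}$ with length $|\mu e^{\ii\alpha M}-\lambda|$ and initial
velocity
\begin{equation}\label{eq:velocity}
 (\dd_p\otimes)\bigl(\mu\cos(\alpha M)-\lambda,\
 D\vect{w}_1,\dots,D\vect{w}_d\bigr).
\end{equation}
Every minimizing geodesic from $\ten{P}$ to $\ten{Q}$ arises in this way from
some representative of $\ten{Q}$ matched with $p$.

In particular, if $\vect{u}_j\ne-\vect{v}_j$ for all $j$, then
\begin{equation}\label{eq:log}
 \log_{\ten{P}}\ten{Q}=(\dd_p\otimes)\bigl(\mu\cos(\alpha M)-\lambda,\
 D\log^\Sp_{\vect{u}_1}(\vect{v}_1),\dots,
 D\log^\Sp_{\vect{u}_d}(\vect{v}_d)\bigr)
\end{equation}
is a value of the logarithmic map. It is the only value if $q$ is the only
representative of $\ten{Q}$ matched with $p$.
\end{theorem}

\begin{proof}
Since $\varphi=\alpha M<\pi$, the segment from $\lambda$ to
$\mu e^{\ii\varphi}$ avoids $0$. It therefore has a smooth polar form
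\eqref{eq:segment}. This determines $r$ and $\tau$, except that $\tau$ is
immaterial when $M=0$, as all $\vect{w}_j$ then vanish. The curve
\eqref{eq:wrap} runs from $\ten{P}$ to $\ten{Q}$. By \eqref{eq:plane} with
$N=M$, it has constant speed $|\mu e^{\ii\varphi}-\lambda|$. So it attains the
bound of Lemma~\ref{lem:bound} and is minimizing. Every other minimizing
geodesic attains the bound too, and hence has the stated form by the same
lemma.

Differentiating \eqref{eq:segment} at $t=0$ gives
\[
 r'(0)+\ii\lambda\varphi\,\tau'(0)=\mu e^{\ii\varphi}-\lambda.
\]
Thus $r'(0)=\mu\cos\varphi-\lambda$ and $\tau'(0)\vect{w}_j=D\vect{w}_j$, which
is \eqref{eq:velocity}.
\end{proof}

\begin{remark}
Ties between representatives do occur, so the proviso on uniqueness cannot be
dropped. For $\vect{k}=(2)$, $\alpha=1$, and orthonormal
$\vect{e}_1,\vect{e}_2$, both $(1,\vect{e}_2)$ and $(1,-\vect{e}_2)$ are
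matched and compatible with $(1,\vect{e}_1)$. They give two minimizing
geodesics from $\vect{e}_1^{\otimes2}$ to $\vect{e}_2^{\otimes2}$.

The assumption $n_j\ge2$ serves only to make $\Log(\vect{u}_j,-\vect{u}_j)$
nonempty. Hence, Proposition~\ref{prop:exp} and formula \eqref{eq:log} also
hold when some $n_j=1$.
\end{remark}

\begin{corollary}[Distance and existence of minimizing geodesics]\label{cor:dist}
Let $p=(\lambda,\vect{u}_1,\dots,\vect{u}_d)$ and
$q=(\mu,\vect{v}_1,\dots,\vect{v}_d)$ be matched representatives of $\ten{P}$
and $\ten{Q}$. Then
\[
 \dist(\ten{P},\ten{Q})
 =\sqrt{\lambda^2-2\lambda\mu\cos\bigl(\min\{\alpha M(p,q),\pi\}\bigr)+\mu^2},
\]
and a minimizing geodesic joins $\ten{P}$ and $\ten{Q}$ if and only if $p$ and
$q$ are $\alpha$-compatible.
\end{corollary}

\begin{proof}
The compatible case is contained in Theorem~\ref{thm:log}. Otherwise,
Lemma~\ref{lem:bound} shows that every competing curve is strictly longer than
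$\lambda+\mu$. As in \cite[Proposition~4.8]{JSVV}, move radially to a small
norm $\epsilon$, turn the factors along shortest arcs, and move radially to
$\ten{Q}$. This curve has length at most $\lambda+\mu+\epsilon\alpha M(p,q)$,
so the distance is $\lambda+\mu$.
\end{proof}

The same argument covers $\PSV$, equipped with the metric on the right-hand
side of \eqref{eq:speed}.

\begin{corollary}[The logarithmic map of $\PSV$]
Let $p=(\lambda,\vect{u}_1,\dots,\vect{u}_d)$ and
$q=(\mu,\vect{v}_1,\dots,\vect{v}_d)$ be $\alpha$-compatible, with
$\vect{u}_j\ne-\vect{v}_j$ for all $j$. They are joined by a unique minimizing
geodesic in $\PSV$, and, with $M$ and $D$ as in Theorem~\ref{thm:log},
\[
 \log_pq=\bigl(\mu\cos(\alpha M)-\lambda,\
 D\log^\Sp_{\vect{u}_1}(\vect{v}_1),\dots,
 D\log^\Sp_{\vect{u}_d}(\vect{v}_d)\bigr).
\]
If $p$ and $q$ are also matched, then \eqref{eq:log} reads
$\log_{\ten{P}}\ten{Q}=(\dd_p\otimes)(\log_pq)$.
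\end{corollary}

\begin{proof}
Omit $\otimes$ from the proofs of Lemma~\ref{lem:bound} and
Theorem~\ref{thm:log}. Matching was needed there only for the inequality
$M(p,\tilde q)\ge M(p,q)$, and a curve from $p$ to $q$ in $\PSV$ has
$\tilde q=q$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:factor}}\label{app}

Let $\ten{U}=\ten{P}/\lambda$. Let $C_j(\ten{T})\in\RR^{n_j}$ be the
contraction of a tensor $\ten{T}$ with all factors of $\ten{U}$ except one copy
of $\vect{u}_j$. It is linear in $\ten{T}$. For
$\ten{T}=\otimes(r,\vect{x}_1,\dots,\vect{x}_d)$, we have
\[
 \langle\ten{T},\ten{U}\rangle
 =r\prod_j\langle\vect{x}_j,\vect{u}_j\rangle^{k_j}
 \qquad\text{and}\qquad
 \langle\vect{x}_j,\vect{u}_j\rangle\,C_j(\ten{T})
 =\langle\ten{T},\ten{U}\rangle\,\vect{x}_j.
\]
If $\langle\ten{T},\ten{P}\rangle>0$, the signs $\sigma_j$ of the numbers
$\langle\vect{x}_j,\vect{u}_j\rangle$ thus satisfy $\prod_j\sigma_j^{k_j}=1$,
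and
\[
 F_p(\ten{T}):=\Bigl(\|\ten{T}\|,\frac{C_1(\ten{T})}{\|C_1(\ten{T})\|},\dots,
 \frac{C_d(\ten{T})}{\|C_d(\ten{T})\|}\Bigr)
 =(r,\sigma_1\vect{x}_1,\dots,\sigma_d\vect{x}_d).
\]
So $F_p(\ten{T})$ is a representative of $\ten{T}$ that depends smoothly on
$\ten{T}$, and $F_p(\ten{P})=p$. Taking $\ten{T}=\ten{P}$ shows that every
representative of $\ten{P}$ differs from $p$ by such signs. The converse is
clear from multilinearity.

Given $\gamma$, use uniform continuity to choose $0=t_0<\dots<t_m=1$ with
$\langle\gamma(t),\gamma(t_l)\rangle>0$ for $t\in[t_l,t_{l+1}]$. Put $c(0)=p$
and, successively, $c=F_{c(t_l)}\circ\gamma$ on $[t_l,t_{l+1}]$. This is the
required factorization.

By the product rule, the derivative of
$\ten{X}=\vect{x}_1^{\otimes k_1}\otimes\dots\otimes\vect{x}_d^{\otimes k_d}$
is a sum of $k_1+\dots+k_d$ terms, each with one factor $\vect{x}_j$ replaced
by $\vect{x}_j'$. They are pairwise orthogonal because
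$\vect{x}_j'\perp\vect{x}_j$. Hence,
$\|\ten{X}'\|^2=\sum_jk_j\|\vect{x}_j'\|^2$, which gives \eqref{eq:speed}.
Finally, $\dd_p\otimes$ is injective by \eqref{eq:speed}, and surjective
because $\otimes\circ F_p$ is the identity near $\ten{P}$. \qed

\end{document}
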